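\documentclass{article}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\whv}{\widehat{v}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\md}{mid}

\begin{document}
\title{Three Witnesses Suffice:\\ Finding the Culprit in Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which networks reveal the source of a rumor from a single snapshot. Our estimator picks three infected nodes at random and returns the point where they meet in a uniform spanning tree. It uses no knowledge of the elapsed time or of the spreading rates, which may vary from edge to edge. Its performance is governed by one number $\beta$, the first $\ell^2$-Betti number of the network, which measures the density of cycles that cannot be built from short ones. On every infinite network of bounded degree with a uniformly random source (that is, on every unimodular network), the estimator finds the exact source with probability bounded away from zero if and only if $\beta>0$. The lower bound depends only on $\beta$, the maximum degree and the range of the rates. It assumes no tree structure, symmetry or hyperbolicity, and it has a version for finite networks. On ergodic networks with $\beta>0$ we also obtain confidence sets of bounded size. On trees, $\beta>0$ means that the mean degree exceeds two, and this is the exact threshold for the problem: above it the rumor center of Shah and Zaman succeeds, and at it every estimator fails. Finally, expansion cannot replace $\beta$. We construct bounded degree expanders on which every estimator has arbitrarily small detection probability.
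\end{abstract}

\section{Introduction}

A rumor, a computer virus or a disease starts at one node of a network and spreads along its edges. Much later, someone records which nodes it has reached and wants to know where it began. Shah and Zaman \cite{sz} showed that on a regular tree of degree at least three the source can be named with a probability that does not decay as the outbreak grows, while on a line it cannot.

The networks that motivate the question resemble neither example. They are irregular, they contain many short cycles, and their links transmit at speeds that nobody has measured. One would like to know what feature of such a network gives the source away. Shah and Zaman pointed to growth. They left open the treatment of general expanding graphs and of heterogeneous spreading rates. In this paper we take up both problems. We show that neither growth nor expansion is enough, and that a positive density of long cycles always is.

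\subsection{Related Work}

The rigorous theory of this problem is largely a theory of trees. In \cite{sz2}, Shah and Zaman computed the detection probability on all regular trees. They also proved that it is positive on Galton--Watson trees with identically distributed spreading times. Confidence sets of bounded size were found by Bubeck, Devroye and Lugosi \cite{bdl} for attachment trees and by Khim and Loh \cite{kl} for regular trees. Their optimal size was determined, up to a constant in the exponent, in \cite{abfklt}. These proofs use P\'olya urns or branching processes, and so need the branches at the source to be independent and statistically alike.

For graphs with cycles, Zhu and Ying \cite{zy} treat independent cascades on Erd\H{o}s--R\'enyi graphs. Dawkins, Li and Xu \cite{dlx} construct confidence sets that are valid on any network, but they assume a known spreading model and do not bound the size of the sets. Recent papers find the root of a random recursive tree with added random edges \cite{dlm} and the starting point of a random walk \cite{gkp}. We know of no earlier structural condition on a general network that guarantees detection when the rates are unknown.

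We borrow several ideas. R\'acz and Richey \cite{rr} locate a source on the regular tree as the median of three points, which they obtain from three independent diffusions. The use of three ends of a tree to select a node is classical in ergodic theory \cite{adams}. The link between spanning forests and $\ell^2$-Betti numbers is explained in \cite{lyons,lp}, and our resistance excess is a local version of the curvature of Devriendt and Lambiotte \cite{dl}, with the sign reversed. The identity behind Proposition \ref{prop:det} is a case of the mean projection theorem of Kassel and L\'evy \cite[Theorem 1.1]{kale}. We were led to look for an invariant of this kind by the work of Fr\k{a}czyk, Mellick and Wilkens \cite{fmw}, which relates the cost of a group to the way large Voronoi cells meet.

\subsection{Our Contributions}

We attach to a network numbers $\beta_1\geq\beta_2\geq\dots$, computed from effective resistances in balls, with limit $\beta_\infty$. In a finite network, $\beta_R$ is essentially at least the number of independent cycles per node that are not generated by cycles of length at most $2R+1$.

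Our main result, Theorem \ref{thm:main}, says that if these numbers are at least $\beta>0$, then three random infected nodes determine the exact source with probability at least a constant $c>0$. The constant does not depend on the size of the outbreak or on any finer structure of the network. The spreading times may have a different law on every edge. They may even be fixed by an adversary, provided that the adversary does not know the source. Theorem \ref{thm:sharp} shows that $\beta_\infty>0$ is also necessary for this estimator, and Theorem \ref{thm:conf} gives confidence sets of bounded size.

Theorem \ref{thm:tree} settles the threshold on trees with a uniformly random source. If the mean degree exceeds two, the rumor center of \cite{sz} has non-trivial detection probability, whatever the dependence among degrees and rates. Otherwise no estimator does, even if the tree grows exponentially. Theorem \ref{thm:exp} answers the question about general expanding graphs in the negative: there are expanders of bounded degree that hide the source.

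The proof of Theorem \ref{thm:main} does not follow the rumor as it grows, which is why cycles and heterogeneity cause no difficulty. Instead we start a rumor at every node at once, using the same spreading times. If the rumors started near a node $u$ escape in at most two directions, in an electrical sense, then the excess at $u$ is bounded by the divergence of a flow. A divergence has mean zero. So when $\beta>0$, three directions must meet at a positive fraction of the nodes, and these are nodes that three witnesses can identify.

\subsection{Organization}

Section \ref{sec:est} gives the model and the estimator. Section \ref{sec:prop} develops the deterministic properties of the estimator, including the inequality on which our positive results rest. Section \ref{sec:main} states the theorems, Section \ref{sec:ex} gives examples, and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:concl} lists open questions. Two lemmas are proved in the appendices.

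\section{Rumor Source Estimator}\label{sec:est}

\subsection{Rumor Spreading Model}

A \emph{network} is a connected simple graph $G$, finite or infinite, with degrees at most $\Delta$, where $\Delta\geq2$. Each edge $e$ is marked with the law of a spreading time $\tau_e>0$. We write $B(u,R)$ for the ball of radius $R$ around $u$ in the graph distance, and also for the subgraph it induces. Note that $|B(u,R)|\leq\Delta^{R+1}$.

Given the network, the times $\tau_e$ are independent. We assume that, for a constant $\Lambda$ and every edge,
\begin{equation}\label{eq:A}
\E\tau_e\leq1,\qquad \E e^{-\Lambda\tau_e}\leq\frac1{2\Delta}.
\end{equation}
The susceptible-infected (SI) model with exponential times of rates in $[1,\lambda]$ satisfies \eqref{eq:A} with $\Lambda=2\Delta\lambda$. The model of \cite{sz} is the case $\lambda=1$. Arbitrary deterministic times in $[a,1]$ satisfy \eqref{eq:A} with $\Lambda=a^{-1}\log(2\Delta)$.

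A rumor started at $v$ reaches $x$ at time $T(v,x)$, the least total time of a path from $v$ to $x$. A path attaining it is a \emph{geodesic}. Summing Markov's inequality over self-avoiding paths gives
\begin{equation}\label{eq:growth}
\E\,|\{x:T(v,x)\leq s\}|\leq\sum_{i\geq0}\Delta^i e^{\Lambda s}(2\Delta)^{-i}=2e^{\Lambda s}.
\end{equation}
For $N\leq|G|$, let $t_N(v)$ be the first time at which at least $N$ nodes are infected, and let $G_N(v)$ be the set infected at that time. For continuous spreading times $|G_N(v)|=N$. In general fewer than $N$ nodes are infected strictly before $t_N(v)$, so
\begin{equation}\label{eq:size}
N\leq|G_N(v)|\leq(\Delta+1)N,\qquad G_N(v)\subseteq B(v,N).
\end{equation}
We observe $G$ and the snapshot $G_N=G_N(v^*)$, where $v^*$ is the source.

\subsection{Uniform Prior}

In a finite network we take $v^*$ uniform and independent of the spreading times. The standard extension of this prior to infinite networks is unimodularity \cite{al}. A random pair $(G,v^*)$ is \emph{unimodular} if it obeys the mass transport principle
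\begin{equation}\label{eq:mtp}
\E\sum_vF(G,v^*,v)=\E\sum_vF(G,v,v^*)
\end{equation}
for every measurable $F\geq0$ that is invariant under isomorphisms. Finite networks with a uniform source are unimodular. So are their local limits, and so are Cayley graphs with identically distributed times. The principle remains valid when $F$ also depends on the times. The pair is \emph{ergodic} if every event that does not depend on the position of $v^*$ has probability $0$ or $1$.

Throughout the paper, $(G,v^*)$ is unimodular. An \emph{estimator} is an isomorphism-invariant, possibly randomized rule that selects a node from $(G,G_N)$.

\subsection{Rumor Source Estimator: Three Witnesses}

Three nodes of a tree have a \emph{median}, the unique node that lies on all three paths between them. Our estimator has one integer parameter $L\geq1$.
\begin{enumerate}
\item Draw witnesses $x,y,z$ independently and uniformly from $G_N$.
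\item Draw $R$ uniformly from $\{L+1,\dots,2L\}$, and draw a uniform spanning tree of $B(x,R)$.
\item Output the median $\whv$ of $x,y,z$ in this tree. If $y$ or $z$ lies outside the ball, output $x$.
\end{enumerate}
The estimator does not look at the marks on the edges. Let $\pi_R(u;x,y,z)$ be the probability that it outputs $u$ given $x,y,z$ and $R$. Let $\pi(u;x,y,z)$ be the average over $R$.

\begin{dfn}
The \textbf{tripod centrality} of a node $u$ with respect to a finite set $I$ is
\[
S(u,I)=\frac1{|I|^3}\sum_{x,y,z\in I}\pi(u;x,y,z).
\]
\end{dfn}
Thus $\sum_uS(u,I)=1$ and $\P(\whv=v^*)=\E S(v^*,G_N)$.

\section{Tripod Centrality: Properties \& Algorithm}\label{sec:prop}

This section involves no rumor. We use standard facts about electrical networks from \cite[Chapters 2, 4 and 10]{lp}. All edges have unit resistance.

\subsection{Tripod Centrality via Random Walks}

The spanning tree need not be constructed. By Wilson's algorithm \cite{wilson}, the following has the same effect. Run a simple random walk in $B(x,R)$ from $y$ until it hits $x$, and erase its loops. Run a second walk from $z$ until it hits the resulting path, and output the point of impact. By the commute time identity, the expected number of steps is at most $2\Delta R\,|B(x,R)|$.

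\subsection{Resistance Excess and Long Cycles}

For a finite connected graph $U$, let $r_U(u,v)$ denote the effective resistance between $u$ and $v$.

\begin{dfn}
For $R\geq1$, the \textbf{resistance excess} of $u$ at scale $R$ is
\[
\kappa_R(u)=\frac12\sum_{v\sim u}r_{B(u,R)}(u,v)-1.
\]
We put $\beta_R=\E\kappa_R(v^*)$.
\end{dfn}
We have $-1\leq\kappa_R\leq\Delta/2-1$. By Rayleigh's principle, $\kappa_R$ and $\beta_R$ decrease to limits $\kappa_\infty$ and $\beta_\infty$. On a tree, $\kappa_R(u)=\deg(u)/2-1$. On an infinite network, Kirchhoff's formula shows that the expected degree of $v^*$ in the free uniform spanning forest is $2+2\beta_\infty$. All trees of this forest are infinite, so $\beta_\infty\geq0$ by \cite[Theorem 6.1]{al}. We call $\beta_\infty$ the \emph{first $\ell^2$-Betti number} of the network. For a Cayley graph it is the first $\ell^2$-Betti number of the group \cite{lyons}.

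\begin{prop}\label{prop:cycles}
Let $G$ have $n<\infty$ nodes. Let $b$ be the codimension, in the real cycle space of $G$, of the span of the cycles of length at most $2R+1$. Then $\beta_R\geq(b-1)/n$.
\end{prop}
\begin{proof}
Let $Z$ be that span, $\Pi_Z$ the orthogonal projection onto it, and $\chi_e$ the unit flow along an edge $e$. In any subgraph $U$, the resistance across $e$ is one minus the squared norm of the projection of $\chi_e$ onto the cycle space of $U$. The cycle space of a ball of radius $R$ is spanned by the fundamental cycles of a breadth-first tree, so it lies in $Z$. Hence the resistance across $e$ in such a ball is at least $1-\|\Pi_Z\chi_e\|^2$. Summing over the edge set $E$ gives $n(1+\beta_R)\geq|E|-\dim Z=n-1+b$.
\end{proof}

\subsection{Tripod Centrality and Electrical Currents}

Let $uv$ be an edge of a finite connected graph $U$. Let $\phi^U_{uv}$ be the voltage when a unit current enters at $u$ and leaves at $v$, normalized so that
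\[
\phi^U_{uv}(u)=-\phi^U_{uv}(v)=\tfrac12r_U(u,v).
\]
Then $|\phi^U_{uv}|\leq1/2$ and $\phi^U_{vu}=-\phi^U_{uv}$. By reciprocity, $\phi^U_{uv}(x)-\phi^U_{uv}(y)$ is the current along $uv$ when a unit current flows from $x$ to $y$. Take $y=u$ and sum over $v$. The net current out of $u$ is $\one_{\{x=u\}}-1$, so for every $x\in U$,
\begin{equation}\label{eq:node}
\sum_{v\sim u}\phi^U_{uv}(x)=\frac12\sum_{v\sim u}r_U(u,v)-1+\one_{\{x=u\}}.
\end{equation}

We think of the vector $(\phi^U_{uv}(x))_{v\sim u}$ as the direction of $x$ seen from $u$. If three nodes have directions that are far from collinear, then $u$ has a good chance of being their median.

\begin{prop}\label{prop:det}
For $x,y,z\in U$ and neighbors $v,v'$ of $u$, the determinant
\begin{equation}\label{eq:det}
\det\begin{pmatrix}
\phi^U_{uv}(x)-\phi^U_{uv}(y)&\phi^U_{uv}(x)-\phi^U_{uv}(z)\\
\phi^U_{uv'}(x)-\phi^U_{uv'}(y)&\phi^U_{uv'}(x)-\phi^U_{uv'}(z)
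\end{pmatrix}
\end{equation}
is at most, in absolute value, the probability that $u$ is the median of $x,y,z$ in a uniform spanning tree $\mathcal T$ of $U$.
\end{prop}
\begin{proof}
Let $A$ be the incidence matrix of $U$ with one row deleted, and let $A_{\mathcal T}$ consist of its columns in $\mathcal T$. The maximal minors of $A$ equal $\pm1$ on spanning trees and $0$ otherwise. So for any matrix $Y$ of the same shape as $A$, the Cauchy--Binet formula applied to $(A+Y)A^{\top}$ gives
\[
\det\big(\mathrm{Id}+YA^{\top}(AA^{\top})^{-1}\big)=\E\det\big(\mathrm{Id}+Y_{\mathcal T}A_{\mathcal T}^{-1}\big).
\]
For a demand vector $b$, the electrical flow is $A^{\top}(AA^{\top})^{-1}b$ and the flow along $\mathcal T$ is $A_{\mathcal T}^{-1}b$. Let $b_1,b_2$ be the demands of unit flows from $x$ to $y$ and from $x$ to $z$. Take $Y=s(b_1\chi_{uv}^{\top}+b_2\chi_{uv'}^{\top})$. By Sylvester's identity, the display becomes
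\[
\det(\mathrm{Id}_2+s\Phi)=\E\det(\mathrm{Id}_2+s\Phi_{\mathcal T}),
\]
where $\Phi$ is the matrix in \eqref{eq:det} and $\Phi_{\mathcal T}$ is the same matrix for the flows along $\mathcal T$. The coefficients of $s^2$ give $\det\Phi=\E\det\Phi_{\mathcal T}$.

The paths from the median to $x,y,z$ form three legs. A row of $\Phi_{\mathcal T}$ is $\pm(1,1)$, $\pm(1,0)$ or $\pm(0,1)$ if its edge lies in the leg of $x$, $y$ or $z$ respectively, and it is zero otherwise. Thus $|\det\Phi_{\mathcal T}|\leq1$, and $\det\Phi_{\mathcal T}=0$ unless $uv$ and $uv'$ lie in different legs. In that case $u$ is the median.
\end{proof}

\subsection{A Property of Tripod Centrality}

A \emph{flow} is a function on ordered pairs of neighbors with $\theta(u,v)=-\theta(v,u)$. Its divergence is $\dv\theta(u)=\sum_{v\sim u}\theta(u,v)$. The next proposition is the heart of the paper. The sets $J(w)$ in it are arbitrary.

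\begin{prop}\label{prop:key}
Fix integers $k,L\geq1$. Assign to every node $w$ a finite non-empty set of nodes $J(w)$, and define
\[
q(u)=\sum_{w_1,w_2,w_3\in B(u,k)}\ \sum_{x\in J(w_1),\,y\in J(w_2),\,z\in J(w_3)}\frac{\pi(u;x,y,z)}{|J(w_1)|\,|J(w_2)|\,|J(w_3)|}.
\]
There is a flow $\theta$ with $|\theta|\leq1/2$, defined from $(G,J,k,L)$ in an isomorphism-invariant way, with the following property. If $\ell$ is an integer with $1\leq\ell\leq L/2$, and $J(w)\subseteq B(u,\ell)$ for all $w\in B(u,k+1)$, then
\begin{equation}\label{eq:key}
\kappa_{2L}(u)-\dv\theta(u)\leq\frac\Delta2\Big(\frac1k+\epsilon+\sqrt{8\epsilon}+\sqrt{q(u)}\Big),\qquad\epsilon=6\ell\sqrt{\Delta/L}.
\end{equation}
\end{prop}

We need two lemmas. The first says that voltages depend little on the center of the ball in which they are computed.

\begin{lemma}\label{lem:stab}
Let $\ell\geq1$, $R\geq2\ell$, $v\sim u$ and $w,w',x\in B(u,\ell)$. Then
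\[
\big|\phi^{B(w,R)}_{uv}(x)-\phi^{B(w',R)}_{uv}(x)\big|\leq\epsilon_R:=4\sqrt{2\ell\,\big(\kappa_{R-\ell}(u)-\kappa_{R+\ell}(u)\big)}.
\]
\end{lemma}
\begin{proof}
Put $U=B(u,R-\ell)$ and $U'=B(w,R)$, so that $U\subseteq U'\subseteq B(u,R+\ell)$. Let $r,r'$ be the resistances across $uv$ in $U,U'$, and let $f=\phi^U_{uv}-\phi^{U'}_{uv}$ on $U$. In $U$, the energy of $\phi^U_{uv}$ is $r$, the energy of $\phi^{U'}_{uv}$ is at most $r'$, and their Dirichlet inner product is $r'$. So the energy of $f$ is at most
\[
r-r'\leq2\big(\kappa_{R-\ell}(u)-\kappa_{R+\ell}(u)\big).
\]
Since $f(u)=-f(v)$, we have $|f(u)|\leq\frac12\sqrt{r-r'}$. The Cauchy--Schwarz inequality along a shortest path from $u$ to $x$ then gives $|f(x)|\leq2\sqrt{\ell(r-r')}\leq\epsilon_R/2$. The same holds with $w'$ in place of $w$.
\end{proof}

For a function $f$ on a finite set $X$, let $\md(f;X)=\frac12(\max_Xf+\min_Xf)$.

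\begin{lemma}\label{lem:mid}
Let $f_1,\dots,f_d$ be functions on a finite non-empty set $X$ with $\sum_if_i\geq\kappa$ on $X$. Suppose that for all $i,j$ and all $x,y,z\in X$,
\[
\big|(f_i(x)-f_i(y))(f_j(x)-f_j(z))-(f_j(x)-f_j(y))(f_i(x)-f_i(z))\big|\leq D.
\]
Then $\sum_i\md(f_i;X)\geq\kappa-\frac d2\sqrt D$.
\end{lemma}
\begin{proof}
Let $f_i$ have the largest range $\rho$, with its minimum at $x$ and its maximum at $y$. It suffices to show that, for every $j$,
\[
\big|\md(f_j;X)-\tfrac12(f_j(x)+f_j(y))\big|\leq\tfrac12\sqrt D.
\]
This is clear if $\rho\leq\sqrt D$. Otherwise, for $z\in X$ put $s=(f_i(z)-f_i(x))/\rho\in[0,1]$. By hypothesis, $f_j(z)$ is within $D/\rho\leq\sqrt D$ of $(1-s)f_j(x)+sf_j(y)$. So the range of $f_j$ extends the interval between $f_j(x)$ and $f_j(y)$ by at most $\sqrt D$ at each end, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
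Draw $R$ uniformly from $\{L+1,\dots,2L\}$. For each node $w$, independently draw $W(w)$ uniformly from $J(w)$. In this proof $\E$ refers to these choices only. Let $X_i(u)=\{W(w):w\in B(u,i)\}$. Write $\phi^w_{uv}$ for $\phi^{B(w,R)}_{uv}$, extended by zero outside the ball. Define
\[
a(u,v)=\frac1k\sum_{i=1}^k\md\big(\phi^u_{uv};X_i(u)\big),\qquad\theta(u,v)=\frac12\E\big[a(u,v)-a(v,u)\big].
\]
Then $\theta$ is a flow and $|\theta|\leq1/2$. Now let $u$ and $\ell$ be as in the statement, so that $X_{k+1}(u)\subseteq B(u,\ell)$.

\medskip\noindent\emph{Step 1: $a$ is nearly a flow.} For $v\sim u$, the number $-a(v,u)$ is the average over $i$ of $\md(\phi^v_{uv};X_i(v))$. By Lemma \ref{lem:stab}, replacing $\phi^v_{uv}$ with $\phi^u_{uv}$ changes it by at most $\epsilon_R$. Let $\rho_i\in[0,1]$ be the range of $\phi^u_{uv}$ on $X_i(u)$. Both $X_i(u)$ and $X_i(v)$ contain $X_{i-1}(u)$ and are contained in $X_{i+1}(u)$. Therefore
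\[
\big|\md(\phi^u_{uv};X_i(u))-\md(\phi^u_{uv};X_i(v))\big|\leq\tfrac12(\rho_{i+1}-\rho_{i-1}).
\]
The right sides sum over $i$ to at most $1$. Hence
\begin{equation}\label{eq:s1}
|a(u,v)+a(v,u)|\leq\epsilon_R+1/k.
\end{equation}

\noindent\emph{Step 2: collinear directions account for the excess.} Let $D$ be the largest absolute value of \eqref{eq:det} with $U=B(u,R)$, over all $v,v'\sim u$ and $x,y,z\in X_k(u)$. Apply Lemma \ref{lem:mid} on each $X_i(u)$, using \eqref{eq:node}, and average over $i$. This gives
\begin{equation}\label{eq:s2}
\kappa_{2L}(u)\leq\kappa_R(u)\leq\sum_{v\sim u}a(u,v)+\frac\Delta2\sqrt D.
\end{equation}

\noindent\emph{Step 3: non-collinear directions make $u$ a median.} By Lemma \ref{lem:stab}, replacing $B(u,R)$ with $B(x,R)$ changes each entry in \eqref{eq:det} by at most $2\epsilon_R$. The entries lie in $[-1,1]$, so the determinant changes by at most $8\epsilon_R$. It vanishes if two of $x,y,z$ coincide. By Proposition \ref{prop:det},
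\[
D\leq8\epsilon_R+\sum\pi_R\big(u;W(w_1),W(w_2),W(w_3)\big),
\]
where the sum is over distinct $w_1,w_2,w_3\in B(u,k)$. Thus $\E D\leq8\E\epsilon_R+q(u)$.

\medskip
Finally, the sum over $R$ of $\kappa_{R-\ell}(u)-\kappa_{R+\ell}(u)$ telescopes to at most $2\ell\cdot\Delta/2$. So $\E\epsilon_R\leq4\sqrt{2\ell^2\Delta/L}\leq\epsilon$. Insert \eqref{eq:s1} into \eqref{eq:s2}, take expectations and apply Jensen's inequality to obtain \eqref{eq:key}.
\end{proof}

\section{Main Results: Theory}\label{sec:main}

\subsection{Networks with Positive Excess: Non-Trivial Detection}

Our main theorem covers finite and infinite networks alike.

\begin{thm}\label{thm:main}
For all $\Delta,\Lambda$ and $\beta>0$ there is a constant $c=c(\Delta,\Lambda,\beta)>0$ with the following property. Let $(G,v^*)$ be a unimodular network with degrees at most $\Delta$ whose spreading times satisfy \eqref{eq:A}. Let $N$ and $L$ be such that
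\[
\beta_{2L}\geq\beta\qquad\text{and}\qquad\P\big(G_N\subseteq B(v^*,c\sqrt L)\big)\geq1-c.
\]
Then the three-witness estimator with parameter $L$ satisfies
\[
\P(\whv=v^*)\geq c.
\]
\end{thm}

The second condition only asks that the estimator look at a large enough ball. By \eqref{eq:size} it holds whenever $L\geq(N/c)^2$.

\subsection{Infinite Networks: A Sharp Threshold}

On infinite networks we always take $L=N^3$. The estimator then has no free parameter.

\begin{thm}\label{thm:sharp}
Let $G$ be almost surely infinite. If $\beta_\infty>0$, then
\[
\liminf_{N\to\infty}\P(\whv=v^*)\geq c(\Delta,\Lambda,\beta_\infty)>0.
\]
If $\beta_\infty=0$, then $\P(\whv=v^*)\to0$.
\end{thm}

\subsection{Ergodic Networks: Bounded Confidence Sets}

With the whole snapshot and a bounded number of guesses, the probability of success can be brought close to one.

\begin{thm}\label{thm:conf}
Let $(G,v^*)$ be infinite and ergodic with $\beta_\infty>0$. For every $\eta>0$ there are $j<\infty$ and $\gamma>0$ such that the following holds for all large $N$. With probability at least $1-\eta$, the source is within distance $j$ of a node $u$ with $S(u,G_N)\geq\gamma$.
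\end{thm}

The tripod centralities sum to one, so this confidence set has at most $\Delta^{j+1}/\gamma$ nodes.

\subsection{Trees: Detection Exactly Above Mean Degree Two}

An infinite unimodular tree has mean degree $2+2\beta_\infty\geq2$. On such trees, the threshold of Theorem \ref{thm:sharp} is the threshold for all estimators. It is also attained by the \emph{rumor center}, the node from which $G_N$ can be infected in the largest number of orders. We use one fact about it: if every component of $G_N\setminus\{u\}$ has fewer than $N/2$ nodes, then $u$ is the unique rumor center \cite[Proposition 1 and its proof]{sz}.

\begin{thm}\label{thm:tree}
Let $G$ be almost surely an infinite tree, and consider the SI model with rates in $[1,\lambda]$.
\begin{itemize}
\item[(a)] If $\E\deg(v^*)>2$, then $\liminf_N\P(v^*\text{ is the unique rumor center of }G_N)>0$.
\item[(b)] If $\E\deg(v^*)=2$, then the detection probability of every estimator tends to $0$ as $N\to\infty$, even if the rates are known.
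\end{itemize}
\end{thm}

\subsection{Expanders: No Guarantee of Detection}

A finite graph has \emph{expansion} at least $h$ if every set $I$ containing at most half of the nodes has at least $h|I|$ edges leaving it.

\begin{thm}\label{thm:exp}
There are constants $\Delta,h,\alpha>0$ such that the following holds for infinitely many $N_0$. There are arbitrarily large finite graphs, with degrees at most $\Delta$ and expansion at least $h$, on which every estimator has detection probability at most $N_0^{-\alpha}$ for every $N\geq N_0$. Here the source is uniform and the rumor follows the SI model with rate $1$.
\end{thm}

Thus no form of Theorem \ref{thm:main} holds with expansion in place of $\beta$.

\section{Examples}\label{sec:ex}

\subsection{Tree Networks}

Theorem \ref{thm:tree} applies to the limit of any locally tree-like sequence of connected bounded degree networks. The degrees and rates may be correlated at all distances.

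The limit of large complete binary trees, seen from a uniform node, grows exponentially and has mean degree $2$. No estimator works on it. So growing faster than a line does not imply detection of a uniformly random source. This does not contradict the theorem on geometric trees in \cite{sz}, where the source is a prescribed node at which the tree is balanced.

\subsection{Small-World Networks}

Start from any connected graph of bounded degree on $n$ nodes, and add shortcuts while keeping the degrees bounded. Suppose that $an$ of the shortcuts lie on no cycle of length at most $2R+1$. Deleting these leaves a connected graph that contains all the short cycles. So $b\geq an$ in Proposition \ref{prop:cycles}, and $\beta_R\geq a-1/n$.

For example, let the shortcuts form a uniform random matching on a fixed fraction of the nodes, in the spirit of \cite{nw}. Exploring the neighborhood of a shortcut shows that it lies on such a cycle with probability at most $\Delta^{O(R)}/n$. So with high probability Theorem \ref{thm:main} applies with $L$ of order $\log n$. The original graph is arbitrary. It may be a grid, or one of the expanders of Theorem \ref{thm:exp}.

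\subsection{Homogeneous Networks}

Theorems \ref{thm:sharp} and \ref{thm:conf} apply to every Cayley graph of every finitely generated group with positive first $\ell^2$-Betti number. These include the fundamental groups of closed hyperbolic surfaces. They also include infinite torsion groups \cite{osin}, whose Cayley graphs are one-ended and not hyperbolic.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We use one property of the spreading process: a snapshot contains slightly smaller snapshots of the rumors started nearby. It is proved at the end of this subsection.

\begin{lemma}\label{lem:nest}
For every $j\geq1$ and $\eta\in(0,1)$ there is $K=K(\Delta,\Lambda,j,\eta)\geq2$ with the following property. In every network, for every node $u$, every $N\geq K$ and $M=\lfloor N/K\rfloor$,
\[
\P\big(G_M(w)\subseteq G_N(u)\text{ for all }w\in B(u,j)\big)\geq1-\eta.
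\]
\end{lemma}

We may assume $\beta\leq\Delta$. Put $k=\lceil4\Delta/\beta\rceil$ and $\eta=\beta/(8\Delta)$. Choose $\delta\in(0,1)$ with $\frac\Delta2(\delta+\sqrt{8\delta})\leq\beta/8$. Take $K$ from Lemma \ref{lem:nest} with $j=k+1$, and define
\[
C=\big(2K(\Delta+1)\Delta^{k+1}\big)^3,\qquad c=\min\Big\{\eta,\ \frac{\delta}{6\sqrt\Delta},\ \frac{\beta^2}{\Delta^2C}\Big\}.
\]
If $N<K$, then all three witnesses equal $v^*$ with probability at least $((\Delta+1)K)^{-3}\geq c$, and we are done.

Let $N\geq K$, $M=\lfloor N/K\rfloor$ and $\ell=\lfloor c\sqrt L\rfloor$. The hypothesis on $G_N$ forces $\ell\geq1$. Also $\ell\leq L/2$ and $6\ell\sqrt{\Delta/L}\leq\delta$. Apply Proposition \ref{prop:key} with $J(w)=G_M(w)$. Let $\mathcal E$ be the event that
\[
G_M(w)\subseteq G_N\subseteq B(v^*,\ell)\quad\text{for all }w\in B(v^*,k+1).
\]
Then $\P(\mathcal E)\geq1-2\eta$. On $\mathcal E$, inequality \eqref{eq:key} gives, for $u=v^*$,
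\begin{equation}\label{eq:pointwise}
\kappa_{2L}(u)-\dv\theta(u)\leq\frac\beta4+\frac\Delta2\sqrt{q(u)}.
\end{equation}
Off $\mathcal E$, the left side is at most $\Delta$. Applying \eqref{eq:mtp} to the positive part of $\theta$ shows that $\E\dv\theta(v^*)=0$. Therefore
\[
\beta\leq2\eta\Delta+\frac\beta4+\frac\Delta2\sqrt{\E[q(v^*)\one_{\mathcal E}]},
\]
which yields $\E[q(v^*)\one_{\mathcal E}]\geq\beta^2/\Delta^2$.

By \eqref{eq:size}, $|G_N|/|G_M(w)|\leq2K(\Delta+1)$. Comparing the definitions of $q$ and $S$, we see that
\begin{equation}\label{eq:qS}
q(u)\leq C\,S(u,G_N)\quad\text{whenever }G_M(w)\subseteq G_N\text{ for all }w\in B(u,k).
\end{equation}
Hence $\P(\whv=v^*)=\E S(v^*,G_N)\geq\beta^2/(\Delta^2C)\geq c$. This proves Theorem \ref{thm:main}.

\begin{proof}[Proof of Lemma \ref{lem:nest}]
Put $V=\Delta^{j+1}$ and $s=2jV/\eta$. By Markov's inequality, with probability at least $1-\eta/2$ we have $T(u,w)\leq s$ for all $w\in B(u,j)$.

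Fix $w$, and let $I^+=\{x:T(w,x)\leq t_M(w)+2s\}$. Condition on $G_M(w)=I$. This event depends only on the edges with an endpoint in $I$. Times increase along a geodesic from $w$, so such a geodesic never returns to $I$ after leaving it. Hence each $x\in I^+\setminus I$ is joined to an outside neighbor of $I$ by a path that avoids $I$ and takes time at most $2s$. By \eqref{eq:growth} and \eqref{eq:size},
\[
\E|I^+|\leq C'M,\qquad C'=(\Delta+1)\big(1+2\Delta e^{2\Lambda s}\big).
\]
Take $K=\lceil2C'V/\eta\rceil$. With probability at least $1-\eta/2$, we have $|I^+|<KM\leq N$ for all $w\in B(u,j)$.

When both events hold, the set $\{x:T(u,x)\leq t_M(w)+s\}$ contains $G_M(w)$ and is contained in $I^+$. It has fewer than $N$ nodes, so it lies in $G_N(u)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

The first statement follows from Theorem \ref{thm:main}, since $\beta_{2L}\geq\beta_\infty$ and $N\leq cN^{3/2}$ for large $N$.

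Let $\beta_\infty=0$. The tree of $v^*$ in the free uniform spanning forest is an infinite unimodular tree of mean degree $2$. By \cite[Theorem 6.2]{al}, it has at most two ends.

Fix $r$. Let $\mathcal A_r$ be the event that a forest contains three paths from $v^*$ to distance $r$ that meet only at $v^*$. With probability tending to $1$, all three witnesses lie outside $B(v^*,r)$. In that case $\whv=v^*$ implies $\mathcal A_r$ for the tree drawn by the estimator. This is a uniform spanning tree of a finite connected subgraph containing $B(v^*,N^3-N)$. Along any sequence of such subgraphs, uniform spanning trees converge in law to the free forest. So $\limsup_N\P(\whv=v^*)$ is at most the probability of $\mathcal A_r$ in the free forest. As $r\to\infty$, this decreases to the probability of three disjoint infinite paths from $v^*$, which is $0$.

\subsection{Proof of Theorem \ref{thm:conf}}

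We replace the expectation in the proof of Theorem \ref{thm:main} by an average near the source. Let $Q$ be the transition operator of the lazy walk,
\[
Qf(u)=f(u)+\frac1{2\Delta}\sum_{v\sim u}\big(f(v)-f(u)\big).
\]
The following lemma is proved in Appendix A.

\begin{lemma}\label{lem:avg}
Let $(G,v^*)$ be ergodic with $\beta_\infty>0$, and let $\eta>0$. There is $j$ such that every flow $\theta$ with $|\theta|\leq1/2$, defined invariantly from the network and the spreading times, satisfies
\[
\P\Big(Q^j(\kappa_\infty-\dv\theta)(v^*)\leq\beta_\infty/2\Big)\leq\eta.
\]
\end{lemma}

Write $\beta=\beta_\infty$, and choose $k$ and $\delta$ as before. Take $j$ from Lemma \ref{lem:avg} with error $\eta/2$. Then take $K$ from Lemma \ref{lem:nest} with radius $j+k$ and error $\eta/2$. Define $C$, $M$, $J$ and $\theta$ as before, using this $K$. By \eqref{eq:size}, the hypothesis of Proposition \ref{prop:key} holds at every node with $\ell=N+k+1$ once $N$ is large. Since $L=N^3$, we have $\epsilon\to0$. So for large $N$, inequality \eqref{eq:pointwise} holds at every node.

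The quantity in Lemma \ref{lem:avg} is a weighted average over $B(v^*,j)$, and $\kappa_\infty\leq\kappa_{2L}$. Hence, with probability at least $1-\eta/2$, some $u\in B(v^*,j)$ has $q(u)\geq\beta^2/(4\Delta^2)$. With probability at least $1-\eta/2$, inequality \eqref{eq:qS} applies to every $u\in B(v^*,j)$. The theorem follows with $\gamma=\beta^2/(4\Delta^2C)$.

\subsection{Proof of Theorem \ref{thm:tree}}

\noindent\emph{Part (a).} By ergodic decomposition \cite{al} and Fatou's lemma, we may assume that the network is ergodic with $\beta_\infty>0$. We need to know that the rumor does not stall. This is proved in Appendix B.

\begin{lemma}\label{lem:stall}
On an infinite ergodic tree with $\beta_\infty>0$, for every integer $K\geq1$, the variables $t_{KN}(v^*)-t_N(v^*)$, $N\geq1$, are tight.
\end{lemma}

Call the components of $G\setminus\{v^*\}$ \emph{branches}. We first find three branches that grow large at nearly the same time. We then adjust the edges at $v^*$ to balance them.

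Let $c$ be the constant of Theorem \ref{thm:main}. Put $\gamma=c/(12\Delta)$ and $N'=\lceil N/\gamma\rceil$, with $N$ large. If three witnesses lie in only two branches, their median is not $v^*$. So if fewer than three branches contain $\gamma N'$ nodes of $G_{N'}$, then
\[
S(v^*,G_{N'})\leq3(\Delta\gamma+1/N')\leq c/2.
\]
Since $\E S(v^*,G_{N'})\geq c$, with probability at least $c/2$ three branches each contain at least $N$ nodes of $G_{N'}$.

Let $a_i$ and $b_i$ be the times, possibly infinite, at which branch $i$ has $\lceil N/3\rceil$ and $\lceil N/2\rceil$ infected nodes. Let $t=\min_ia_i$, so that $t\geq t_{\lceil N/3\rceil}(v^*)$. Before time $b_i$, branch $i$ grows at rate at most $\Delta\lambda N$. Put $\delta=1/(12\Delta\lambda)$. By the law of large numbers, $b_i\geq a_i+\delta$ for all $i$ with probability tending to $1$. Together with Lemma \ref{lem:stall}, this gives an $s$ independent of $N$ such that the following event has probability at least $c/4$:
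\[
\mathcal F=\{a_i\leq t+s\text{ for at least three }i,\text{ and }b_i\geq a_i+\delta\text{ for all }i\}.
\]

Add to the time of the $i$th edge at $v^*$ an independent variable $y_i$, uniform on $[0,s+1]$. This shifts $a_i$ and $b_i$ by $y_i$. Given times in $\mathcal F$, with probability at least $(\delta/(s+1))^\Delta$ we have $a_i+y_i\in(t+s,t+s+\delta)$ for every $i$ with $a_i\leq t+s$. In that case, at time $t+s+\delta$ three branches have at least $N/3$ infected nodes and every branch has fewer than $N/2$. The snapshot of size $N$ has been taken by then, so $v^*$ is its unique rumor center.

The law of the modified times has density at most $e^{\lambda\Delta(s+1)}$ with respect to the original law. So the probability in (a) is at least
\[
\frac c4\Big(\frac\delta{s+1}\Big)^\Delta e^{-\lambda\Delta(s+1)}.
\]

\medskip\noindent\emph{Part (b).} By \cite[Theorem 6.2]{al}, $G$ has one or two ends. Conditioning on the number of ends preserves unimodularity, so we treat the two cases separately. Fix an estimator, and let $p_N(v)$ be its probability of success given $G$ when the source is $v$.

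Suppose that $G$ has one end. Call the nodes on the ray from $v$ to this end the ancestors of $v$. Each node $u$ has a finite set $I$ of descendants, in which we include $u$. Rumors started at different nodes of $I$ infect the nodes outside $I$ in the same order. With probability tending to $1$, their snapshots all contain $I$, and then they coincide. Hence $\sum_{v\in I}p_N(v)\leq1+o(1)$. Let each node $v$ send mass $p_N(v)$ to its $j$th ancestor. No node receives more than $\Delta^j$, so \eqref{eq:mtp} and Fatou's lemma give
\[
\limsup_N\E p_N(v^*)\leq\P(v^*\text{ has a descendant at distance }j).
\]
The right side tends to $0$ as $j\to\infty$.

Suppose that $G$ has two ends. Then it is a line with finite trees attached. Let $I$ consist of consecutive nodes $u_0,\dots,u_{2j}$ of the line together with their trees. For a source in the tree of $u_i$, the order of infection outside $I$ is determined by
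\[
Z_i=T(u_i,u_{2j})-T(u_i,u_0)
\]
and by the times of the edges not contained in $I$. These times are independent of $Z_i$. If $f_i$ is the density of $Z_i$, it follows that
\[
\sum_{v\in I}p_N(v)\leq\int\max_if_i+o(1).
\]
Each $Z_i$ is a signed sum of $2j$ independent exponentials. So $f_i$ is log-concave, with variance at least $2j/\lambda^2$. A log-concave density is at most the reciprocal of its standard deviation \cite[Lemma 5.5]{lv}, so $f_i\leq\lambda/\sqrt{2j}$. Also $\P(|Z_i|>4j)\leq1/(2j)$ by Chebyshev's inequality. Thus $\int\max_if_i\leq6\lambda\sqrt j+2$.

Let each node $v$ send mass $p_N(v)/(2j+1)$ to each of the $2j+1$ nearest nodes of the line. The mass received by $v^*$ is dominated by the mass it would receive with $p_N=1$, which has mean $1$. So
\[
\limsup_N\E p_N(v^*)\leq\frac{6\lambda\sqrt j+2}{2j+1}.
\]
Letting $j\to\infty$ proves (b).

\subsection{Proof of Theorem \ref{thm:exp}}

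We build a graph with a fast layer. Once the rumor enters this layer, it overtakes the rest of the outbreak and erases the record of where it came from.

\medskip\noindent\emph{The graph.} The kernel of $SL_3(\mathbb Z)\to SL_3(\mathbb Z/2)$ has Kazhdan's property (T). So its finite quotients, with a fixed generating set, have Cayley graphs of bounded degree and of expansion at least some $h_0>0$ \cite{lub}. Its image $A_0$ in $SL_3(\mathbb Z/2^i)$ has order $2^{2m}$, where $m=4(i-1)$. Being a $2$-group, $A_0$ has a chain of normal subgroups $A_0>A_1>\dots>A_{2m}=\{1\}$, each of index $2$ in the one before.

The cosets $gA_j$ form a binary tree under inclusion, with $gA_j$ at level $j$. Let $H$ be this tree together with the edges of the right Cayley graph on its leaves. Left multiplication by $A_m$ acts on $H$ by automorphisms. It fixes all nodes at levels up to $m$, and it has $2^m$ orbits on each later level. So it has at most $(m+2)2^m$ orbits, while $|H|\geq4^m$.

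Let $X$ be any member of a family of $3$-regular expanders, and form the Cartesian product $X\times H$. Call the nodes whose second coordinate is the root \emph{top} nodes. Call an edge of the product \emph{ordinary} unless it joins two top nodes. We obtain $G$ by adding $\nu$ paths of length two in parallel with each edge that joins two top nodes. The constant $\nu$ is chosen below, independently of $m$ and $X$.

\medskip\noindent\emph{Expansion.} Consider a set of nodes of $H$ with $n_0$ leaves and $n_1$ other nodes. After passing to the complement, we may assume that it contains at most half of the leaves. At least $h_0n_0$ Cayley edges leave the set. Its $n_1$ non-leaves have $2n_1$ children, so at least $n_1-n_0$ tree edges leave it. Hence $H$ has expansion at least $(1+2/h_0)^{-1}$.

The Laplacian spectral gap of a product is the smaller of the two gaps. By Cheeger's inequalities, the expansion of $X\times H$ is bounded below. Now take a set in $G$, and assume again that its part $I$ in $X\times H$ has at most half of the nodes of $X\times H$. At most $3\nu|I|$ of its other nodes are adjacent to $I$, and each of the rest contributes a boundary edge. So the expansion of $G$ is bounded below in terms of $\nu$.

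\medskip\noindent\emph{Likely events.} Fix a source $s\in\{o\}\times H$. For an integer $b\geq0$, let $F_b=B_X(o,bm)\times H$, which has $e^{O(m)}$ nodes. The \emph{vertical path} of a node is its path to the top in its own copy of the binary tree. Call $y\in X$ \emph{good} if all vertical paths in $\{y\}\times H$ take time at most $8m$.

Call an event \emph{likely} if it has probability $1-O(e^{-m})$, uniformly in $X$ and $s$. For each $b$ there are constants $c_b\in(0,1]$ and $C_b$, not depending on $\nu$, such that the following events are likely.
\begin{itemize}
\item[(i)] Every self-avoiding path of $i\geq m$ ordinary edges starting in $F_b$ takes time at least $c_bi$.
\item[(ii)] For every $w\in F_b$, both $T(s,w)$ and the time of the vertical path of $w$ are at most $C_bm$.
\item[(iii)] Every self-avoiding path of $m$ nodes in $B_X(o,bm)$ contains a good node.
\end{itemize}
Indeed, a sum of $i$ unit exponentials is at most $ai$ with probability at most $(ea)^i$. It is at least $t$ with probability at most $2^ie^{-t/2}$. Ordinary edges form a graph whose degrees do not depend on $\nu$, and each $w\in F_b$ is within $(b+4)m$ steps of $s$. Union bounds give (i) and (ii). Nodes of $X$ fail to be good independently, each with probability at most $16^me^{-4m}\leq e^{-m}$. There are $e^{O(m)}$ paths in (iii), and each has no good node with probability at most $e^{-m^2}$.

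For any $b$ and $\delta>0$, the next event is also likely once $\nu$ is large enough.
\begin{itemize}
\item[(iv)] Any two top nodes $w,w'\in F_b$ have $T(w,w')\leq\delta m$.
\end{itemize}
To see this, let $\zeta$ be the least time among $\nu$ parallel paths. For any $\xi>0$, we have $\E e^{\xi\zeta}\leq2$ for large $\nu$. Then a given top node of $F_b$ is at time more than $\delta m/2$ from the top node over $o$ with probability at most $2^{bm}e^{-\xi\delta m/2}$. Take $\xi$ large and use a union bound.

\medskip\noindent\emph{Ordinary geodesics are short.} Given $b$, choose an integer $b'$ with $c_b(b'-b-1)>C_b+9$. Suppose that (i) and (ii) hold for $b$, and that (iii) and (iv) hold for $b'$ with $\delta\leq1$. We claim that a geodesic of ordinary edges starting at a node $w\in F_b$ cannot leave $F_{b'}$.

If it did, its projection to $X$ would cross the $m$ spheres around $o$ of radii $(b'-1)m+1,\dots,b'm$. Erasing the loops of such a crossing and using (iii), we find a node $w'$ of the geodesic that lies over a good node in one of these spheres. By (i), $T(w,w')\geq c_b(b'-b-1)m$. The route through the top gives $T(w,w')\leq(C_b+1+8)m$, a contradiction.

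Let $b_1$ be the value of $b'$ for $b=0$, and let $b_2$ be its value for $b=b_1$. Fix $\nu$ so that (iv) is likely for $b_2$ and $\delta=c_{b_1}$.

\medskip\noindent\emph{The coupling.} Let $\sigma\in A_m$, acting on the second coordinate, and let $s'=\sigma s$. Define $\tau'_{\sigma e}=\tau_e$ for the edges $e$ with both ends in $F_{b_1}$, and $\tau'_e=\tau_e$ for all other edges. Then $\tau'$ has the same law as $\tau$. The two differ only on edges inside the set $Y$ of nodes of $F_{b_1}$ at level $m$ or more. Write $T'$ for passage times under $\tau'$. Assume that the likely events above hold for both $(\tau,s)$ and $(\tau',s')$. We show that
\begin{equation}\label{eq:same}
T'(s',w)=T(s,w)\qquad\text{for all }w\notin F_{b_2}.
\end{equation}

Take a $\tau$-geodesic from $s$ to $w$. Until it first visits the top, it uses ordinary edges and so stays in $F_{b_1}$. In particular it does visit the top. Applying $\sigma$ to this initial part gives a path from $s'$ to the same top node, whose time under $\tau'$ is the same.

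Suppose that the geodesic later visits a node $y\in Y$. Follow it from $y$ backwards to the previous top node, and forwards to the next top node or to $w$. Both stretches are ordinary, so they stay in $F_{b_2}$. Since $w\notin F_{b_2}$, both end at top nodes. Each has at least $m$ edges, so by (i) they take total time at least $2c_{b_1}m$. This contradicts (iv).

Hence the rest of the geodesic avoids $Y$, and $T'(s',w)\leq T(s,w)$. Exchanging the two configurations proves \eqref{eq:same}.

By (ii), both rumors infect all of $F_{b_2}$ by time $t_0=C_{b_2}m$. From then on, their infected sets are equal. Let $N_0=\lceil2e^{\Lambda t_0+m}\rceil$, where $\Lambda=2\Delta$. By \eqref{eq:growth}, it is likely that fewer than $N_0$ nodes are infected at time $t_0$. So for every $N\geq N_0$, the laws of $G_N(s)$ and $G_N(\sigma s)$ are within $O(e^{-m})$ in total variation.

For any estimator, the success probabilities of the sources in one orbit $\mathcal O$ of $A_m$ therefore sum to at most $1+O(e^{-m})|\mathcal O|$. The added nodes form a fraction $O(4^{-m})$ of $G$. Thus the detection probability is at most $(m+2)2^{-m}+O(e^{-m})$. Since $N_0=e^{O(m)}$, this is at most $N_0^{-\alpha}$ for some $\alpha>0$ and all large $m$. The graph $X$ may be as large as we like, so Theorem \ref{thm:exp} is proved.

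\section{Conclusion and Future Work}\label{sec:concl}

A network with positive first $\ell^2$-Betti number reveals a uniformly random source to three random witnesses, however large the outbreak is and however the rates are arranged. The condition is exact for our estimator on all infinite networks of bounded degree, and for all estimators on trees. Expansion gives no such guarantee.

Several questions remain. Our constant $c$ is very small, and we have not tried to optimize it. We assume bounded degrees, which excludes scale-free networks. On finite networks Theorem \ref{thm:main} covers outbreaks of radius up to order $\sqrt L$, and we expect that order $L$ is possible. Finally, we have not classified the networks with cycles for which $\beta_\infty=0$, where other estimators may succeed. In particular, Theorem \ref{thm:exp} rules out a bound in terms of degree and expansion, but it does not decide whether detection can fail on a single non-amenable Cayley graph.

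\section{Appendix A: Proof of Lemma \ref{lem:avg}}

We work in the space $L^2$ of functions of the rooted network with its spreading times. By \eqref{eq:mtp}, $Q$ is self-adjoint with spectrum in $[0,1]$, and
\[
\E\sum_{v\sim v^*}\big(f(v^*)-f(v)\big)^2=4\Delta\,\langle f,(1-Q)f\rangle.
\]
In particular, functions fixed by $Q$ do not depend on the root. By the spectral theorem and ergodicity, $Q^j\kappa_\infty\to\beta_\infty$ in $L^2$.

By \eqref{eq:mtp} and the Cauchy--Schwarz inequality,
\[
\langle\dv\theta,f\rangle=\frac12\E\sum_{v\sim v^*}\theta(v^*,v)\big(f(v^*)-f(v)\big)\leq\frac\Delta2\langle f,(1-Q)f\rangle^{1/2}.
\]
Take $f=Q^jg$ with $\|g\|_2=1$, and use $x^{2j}(1-x)\leq1/j$ on $[0,1]$. This gives $\|Q^j\dv\theta\|_2\leq\Delta/(2\sqrt j)$. So $Q^j(\kappa_\infty-\dv\theta)\to\beta_\infty$ in $L^2$, uniformly in $\theta$. Chebyshev's inequality finishes the proof.

\section{Appendix B: Proof of Lemma \ref{lem:stall}}

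Fix $\eta>0$ and take $j$ from Lemma \ref{lem:avg}. Choose $a$ so that, with probability at least $1-\eta$, all edges of $B(v^*,j+1)$ have times at most $a$. Put
\[
s=\max\{2(j+1)a,\ 2\Delta aK/\beta_\infty\}.
\]
For every node $u$, define
\[
h_u(x)=\big(t_N(u)+s-T(u,x)\big)_+,\qquad\mu_u=h_u/\|h_u\|_1.
\]
Note that $\|h_u\|_1\geq sN$ and $|t_N(u)-t_N(v)|\leq T(u,v)$. On a tree, $\phi_{uv}$ equals $1/2$ on the side of $u$ and $-1/2$ on the side of $v$. Define the flow
\[
\theta(u,v)=\frac12\sum_x\big(\mu_u(x)+\mu_v(x)\big)\phi_{uv}(x).
\]
It satisfies $|\theta|\leq1/2$, and by \eqref{eq:node},
\[
\kappa_\infty(u)-\dv\theta(u)\leq\frac14\sum_{v\sim u}\|\mu_u-\mu_v\|_1.
\]

Suppose that all times in $B(v^*,j+1)$ are at most $a$, and that $t_{KN}(v^*)>t_N(v^*)+2s$. For $u\in B(v^*,j+1)$, the function $h_u$ is supported in $\{x:T(v^*,x)\leq t_N(v^*)+2s\}$. This set has fewer than $KN$ nodes. So for $u\in B(v^*,j)$ and $v\sim u$,
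\[
\|h_u-h_v\|_1\leq2aKN,\qquad\|\mu_u-\mu_v\|_1\leq4aK/s.
\]
Hence $\kappa_\infty-\dv\theta\leq\Delta aK/s\leq\beta_\infty/2$ throughout $B(v^*,j)$. By Lemma \ref{lem:avg}, this has probability at most $\eta$. Therefore $\P(t_{KN}(v^*)-t_N(v^*)>2s)\leq2\eta$ for all $N$.

\begin{thebibliography}{99}

\bibitem{sz} D.~Shah and T.~Zaman. Rumors in a network: Who's the culprit? \emph{IEEE Trans. Inform. Theory}, 57:5163--5181, 2011. arXiv:0909.4370.

\bibitem{sz2} D.~Shah and T.~Zaman. Finding rumor sources on random trees. \emph{Operations Research}, 64:736--755, 2016. arXiv:1110.6230.

\bibitem{bdl} S.~Bubeck, L.~Devroye, and G.~Lugosi. Finding Adam in random growing trees. \emph{Random Structures Algorithms}, 50:158--172, 2017.

\bibitem{kl} J.~Khim and P.-L.~Loh. Confidence sets for the source of a diffusion in regular trees. \emph{IEEE Trans. Network Sci. Eng.}, 4:27--40, 2017.

\bibitem{abfklt} L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R.~Langevin, and S.~T\^etu. Optimal root recovery for uniform attachment trees and $d$-regular growing trees. arXiv:2411.18614, 2024.

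\bibitem{zy} K.~Zhu and L.~Ying. Source localization in networks: Trees and beyond. arXiv:1510.01814, 2015.

\bibitem{dlx} Q.~Dawkins, T.~Li, and H.~Xu. Diffusion source identification on networks with statistical confidence. arXiv:2106.04800, 2021.

\bibitem{dlm} L.~Devroye, G.~Lugosi, and N.~Maitra. Finding Adam in noisy trees. arXiv:2607.18201, 2026.

\bibitem{gkp} R.~Goenka, P.~Keevash, and T.~Przyby{\l}owski. Source localisation in simple random walks. arXiv:2601.10624, 2026.

\bibitem{rr} M.~Z.~R\'acz and J.~Richey. Rumor source detection with multiple observations under adaptive diffusions. arXiv:2006.11211, 2020.

\bibitem{adams} S.~Adams. Trees and amenable equivalence relations. \emph{Ergodic Theory Dynam. Systems}, 10:1--14, 1990.

\bibitem{lyons} R.~Lyons. Random complexes and $\ell^2$-Betti numbers. \emph{J. Topol. Anal.}, 1:153--175, 2009.

\bibitem{lp} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

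\bibitem{dl} K.~Devriendt and R.~Lambiotte. Discrete curvature on graphs from the effective resistance. \emph{J. Phys. Complexity}, 3:025008, 2022.

\bibitem{kale} A.~Kassel and T.~L\'evy. On the mean projection theorem for determinantal point processes. arXiv:2203.04628, 2022.

\bibitem{fmw} M.~Fraczyk, S.~Mellick, and A.~Wilkens. Poisson--Voronoi tessellations and fixed price in higher rank. arXiv:2307.01194, 2023.

\bibitem{al} D.~Aldous and R.~Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.}, 12:1454--1508, 2007.

\bibitem{wilson} D.~B.~Wilson. Generating random spanning trees more quickly than the cover time. \emph{Proc. 28th ACM Symp. Theory of Computing}, pages 296--303, 1996.

\bibitem{nw} M.~E.~J.~Newman and D.~J.~Watts. Renormalization group analysis of the small-world network model. \emph{Phys. Lett. A}, 263:341--346, 1999.

\bibitem{osin} D.~Osin. $L^2$-Betti numbers and non-unitarizable groups without free subgroups. \emph{Int. Math. Res. Not.}, 2009:4220--4231, 2009.

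\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{lub} A.~Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
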